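\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\title{An Elementary Proof of the Adaptivity Hierarchy Theorem\\ for Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A property tester is $k$-round-adaptive if it submits its queries in $k+1$ batches, each chosen after the previous ones have been answered. The adaptivity hierarchy theorem of Canonne and Gur states that, for every $k\le n^{0.99}$, some property has a $k$-round-adaptive tester with $\tilde O(k)$ queries, but requires $\Omega(n)$ queries when one batch is taken away. Their proof rests on a communication lower bound for pointer chasing, and on codes of nearly linear length that are both locally testable and relaxed locally decodable.

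We give a short, self-contained proof that uses neither. Our property is defined by a system of sparse linear equations, whose description lies at the end of an unencoded chain of $k$ pointers. The analysis needs only counting and union bounds. For every constant proximity parameter $\eps<1$, it gives $k+O(1)$ queries with $k$ rounds of adaptivity, against $n/7$ with $k-1$ rounds.
\end{abstract}

\section{Introduction}

A property tester~\cite{RS96,GGR98} reads a few symbols of a long string, and must tell strings that have a property from strings that are far from having it. Letting the tester choose its queries in light of earlier answers can save a great many queries (see, e.g.,~\cite{RS06}). Canonne and Gur~\cite{CG17} measured this ability by the number of \emph{rounds} of queries, and showed that every additional round can bring such a saving.

Their starting point is pointer chasing, a task that naturally takes many rounds. Since one changed pointer can change the outcome, the task does not by itself create the distance that a testing problem needs. They therefore protect the pointers with an error-correcting code, and this step makes both halves of the proof hard. The tester must verify and decode the encoding locally, which calls for the PCP-based codes of~\cite{GGK15}. The lower bound must handle queries to linear combinations of pointers, which is done through the communication lower bound of~\cite{NW93}. This suggests the following question:
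\begin{quote}\itshape
Do the pointers have to be encoded at all?
\end{quote}
They do not. It is enough for the pointers to tell the tester \emph{which equations to check} on the rest of the input. The distance then comes from the equations, and the pointers can be stored in the clear.

\subsection{Our Results}

We prove the main theorem of~\cite{CG17} from scratch. The only outside fact that we use is Bertrand's postulate.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:informal}
For all $n$ and $0\le k\le n^{0.99}$, there is an explicit property of strings over an $n$-letter alphabet such that, for every constant $\eps\in(0,1)$,
\begin{enumerate}
\item it has a $k$-round-adaptive $\eps$-tester that makes $k+O(1/\eps)$ queries; yet
\item each of its $(k-1)$-round-adaptive $\eps$-testers makes $\Omega(n)$ queries.
\end{enumerate}
\end{theorem}

The simpler argument also gives better bounds. In the arXiv version of~\cite{CG17}, whose numbering we follow, the tester makes $O(k\log k)+\mathrm{poly}(1/\eps)$ queries. The lower bound there is stated as $\Omega(n)$, while its proof (Lemmas~4.4 and~4.10) yields $\Omega(n/(k^2\log n))$, for $k=O((n/\log n)^{1/3})$ and $\eps$ below the distance of the code. We obtain the stated bound $\Omega(n)$ in the whole stated range of $k$, and for every constant $\eps<1$.

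\subsection{Previous Work}

The closest work is~\cite{CG17}, from which we take the model, the statement, and the use of a pointer chain to force rounds; we know of no other proof of their theorem. Pointer chasing goes back to~\cite{PS82,NW93}, and our treatment of it is the folklore argument for query algorithms. Ben-Eliezer and Canonne~\cite{BC18} proved a different round hierarchy, with weaker separations, for testing a forbidden order pattern. Adar and Fischer~\cite{AF23} studied restricted adaptivity in the huge object model.

\paragraph{Ideas from other settings.} Making an auxiliary proof a negligible part of the input, so that a hard property becomes easy for a tester that can read the proof, is an idea of Fischer and Fortnow~\cite{FF06}; see also~\cite{BFLR20}. That a logarithmic-length hint can make a nearly maximally hard property easy was shown, using codes, by Gur and Rothblum~\cite{GR18}; see also~\cite{FGL14}. Our seed plays the role of such a hint. The lower bound has the familiar form in which a small set of strings looks locally uniform, as in~\cite{GGR98,BFLR20}.

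Our equations come from hashing. Sums of random table entries are independent when each sum has an entry of its own, a principle behind the hash functions of Siegel~\cite{Sie04} and Thorup~\cite{Tho13}. Selecting the entries by several independent universal hash functions~\cite{CW79} appears in the work of Aum\"uller, Dietzfelbinger and Woelfel~\cite{ADW12}, which builds on~\cite{DW03}. Our contribution is to combine these ideas so that neither codes nor communication complexity are needed.

\subsection*{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:def} fix the notation and the model. Section~\ref{sec:main} contains the entire proof, and Section~\ref{sec:remarks} has two closing remarks.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, and $w(u)$ for the symbol of a string $w$ at position $u$. A string $w\in\Sigma^N$ is \emph{$\eps$-close} to a property $\cP\subseteq\Sigma^N$ if it differs from some member of $\cP$ in at most $\eps N$ positions, and is \emph{$\eps$-far} from $\cP$ otherwise. Bertrand's postulate says that for every real $x\ge1$ there is a prime in $(x,2x]$.

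\paragraph{The alphabet.} We take $\Sigma=\Z_n=\{0,\dots,n-1\}$, with addition modulo $n\ge2$. Renaming letters affects neither distances nor queries, so the results hold over any alphabet of size $n$, including $\F_n$ when $n$ is a prime power.

\section{Testers with Bounded Adaptivity}\label{sec:def}

\begin{definition}[Round-adaptive testers~\cite{CG17}]
An algorithm with query access to $w\in\Sigma^N$ is \emph{$(k,q)$-round-adaptive} if it makes at most $q$ queries in total, in $k+1$ rounds, and the queries of each round are determined by its coins and the answers from earlier rounds. It is an \emph{$\eps$-tester} for $\cP$ if it accepts each $w\in\cP$, and rejects each $w$ that is $\eps$-far from $\cP$, with probability at least $2/3$. It is \emph{one-sided} if it never rejects a member of $\cP$.
\end{definition}

We number rounds from $1$. Thus a $(k-1,q)$-round-adaptive algorithm has rounds $1,\dots,k$.

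\section{A Strong Adaptivity Hierarchy, Without Codes}\label{sec:main}

\begin{theorem}[Adaptivity Hierarchy Theorem]\label{thm:main}
Fix $0<\beta<\alpha<1$. For every $n\ge2$ and every integer $0\le k\le n^\beta$, there is a property $\cP_k\subseteq\Sigma^N$, where $N=\lfloor n^{1+\alpha}\rfloor$, such that
\begin{enumerate}[(i)]
\item for every $\eps\in(0,1]$, it has a one-sided $\bigl(k,\,k+O(\frac{1}{\beta\eps})\bigr)$-round-adaptive $\eps$-tester; yet
\item for every $\eps\in(0,1)$ and $n\ge n_0(\alpha,\beta,\eps)$, each of its $(k-1,q)$-round-adaptive $\eps$-testers, even with two-sided error, has $q\ge n/7$.
\end{enumerate}
\end{theorem}

Taking any $\beta<\alpha$ gives \cite[Theorem~4.1]{CG17}. Taking $\beta=0.99$ and $\alpha=0.995$ gives Theorem~\ref{thm:informal}, and with it \cite[Theorem~1.1]{CG17}. No lower bound can hold at $\eps=1$, since no string is $1$-far from a nonempty property.

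\paragraph{The property.} Let $k\ge1$, let $t=\lceil1/\beta\rceil$, and let $p$ be a prime with $n^{1+\beta}<p\le2n^{1+\beta}$. A \emph{seed} is a tuple $s=(s_1,\dots,s_t)\in\{0,\dots,n^2-1\}^t$. Writing each $s_j$ in base $n$, we identify the set of seeds with $\Sigma^{2t}$. We divide the $N$ positions of a string $w$ into three disjoint parts.
\begin{itemize}
\item \textsf{Pointers.} There are $k$ tables $T_1,\dots,T_k$, each with $n$ cells indexed by $\Sigma$. A cell of $T_1,\dots,T_{k-1}$ holds one symbol. A cell of $T_k$ holds $2t$ symbols, that is, a seed.
\item \textsf{Variables.} There are $tp$ positions, indexed by $V=[t]\times\F_p$.
\item \textsf{Sums.} The remaining positions are indexed by an arbitrary fixed set $D\subseteq\F_p\times(\F_p\setminus\{0\})$ of the right size.
\end{itemize}
The pointers and variables together occupy
\[
M=(k-1+2t)n+tp\le(4t+1)\,n^{1+\beta}=o(N)
\]
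positions. So $M<N$ for large $n$, and then $D$ exists because $p(p-1)\ge n^2\ge N$.

The \emph{seed of $w$}, denoted $s(w)$, is found by following its pointers:
\[
a_0=0,\qquad a_i=T_i(a_{i-1})\quad(i\in[k]),\qquad s(w)=a_k.
\]
A seed $s$ assigns to each $z=(x,y)\in D$ a set of $t$ variables,
\[
\Gamma_s(z)=\bigl\{\,\bigl(j,\ (x+s_jy)\bmod p\bigr)\ :\ j\in[t]\,\bigr\}\subseteq V.
\]
We define $\cP_k$ as the set of strings $w$ that satisfy, for every $z\in D$,
\begin{equation}\label{eq:def}
w(z)=\sum_{u\in\Gamma_{s(w)}(z)}w(u)\qquad\text{in }\Z_n.
\end{equation}
In a member of $\cP_k$, the pointers and variables are arbitrary, and they determine the sums. In particular, $|\cP_k|=n^M$.

\subsection{High-Level Overview}

Throughout, $U$ is uniform in $\Sigma^N$ and $Y$ is uniform in $\cP_k$. The proof has three steps.
\begin{enumerate}
\item With $k+1$ rounds, a tester can spend $k$ rounds finding the seed, and the last one checking a few of the equations (Claim~\ref{clm:upper}).
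\item Since $\cP_k$ is small, $U$ is $\eps$-far from it with probability $1-o(1)$ (Claim~\ref{clm:far}).
\item With only $k$ rounds, an algorithm is likely to choose all its queries before it sees the seed. Each sum that it reads is then likely to contain a variable that appears nowhere else in what it reads, and this variable acts as a one-time pad. As a result, an algorithm with $q\le n/2$ queries rejects $U$ with probability at most $2q/n$ more than it rejects $Y$ (Lemma~\ref{lem:indist}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k=0$, or if $n$ is too small to have $M<N$, take $\cP_k=\{0^N\}$ instead. Sampling $O(1/\eps)$ positions tests this property. Item~(ii) is trivial in these cases, as it concerns only large $n$, and no algorithm tests $\{0^N\}$ without queries.

Otherwise, item~(i) is Claim~\ref{clm:upper}. For item~(ii), consider a $(k-1,q)$-round-adaptive $\eps$-tester, where we may assume $q\le n/2$. By Claim~\ref{clm:far} and Lemma~\ref{lem:indist},
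\[
\frac23-o(1)\le\Pr[\text{it rejects }U]\le\Pr[\text{it rejects }Y]+\frac{2q}n\le\frac13+\frac{2q}n.
\]
Hence $q\ge(1/6-o(1))\,n$, which is at least $n/7$ for large $n$.
\end{proof}

\subsection{The Upper Bound: Follow, Then Check}

\begin{claim}\label{clm:upper}
For every $\eps\in(0,1]$, the property $\cP_k$ has a one-sided $(k,q)$-round-adaptive $\eps$-tester with $q=k-1+2t+(t+1)\lceil2/\eps\rceil$.
\end{claim}
\begin{proof}
In round $i\in[k]$, read the cell $T_i(a_{i-1})$. In round $k+1$, knowing $s(w)$, pick $\lceil2/\eps\rceil$ independent uniform points $z\in D$, query each $z$ together with $\Gamma_{s(w)}(z)$, and accept if and only if \eqref{eq:def} holds at all these points.

Members of $\cP_k$ are always accepted. Any string can be moved into $\cP_k$ by correcting $w(z)$ at the points $z$ where \eqref{eq:def} fails. So if $w$ is $\eps$-far, there are more than $\eps N\ge\eps|D|$ such points, and $w$ is accepted with probability at most $(1-\eps)^{2/\eps}\le e^{-2}<1/3$.
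\end{proof}

\subsection{The Lower Bound: One Round Too Late}

We begin with the distance.

\begin{claim}\label{clm:far}
For fixed $\eps\in(0,1)$, the probability that $U$ is $\eps$-close to $\cP_k$ is $o(1)$, uniformly in $k$.
\end{claim}
\begin{proof}
At most $2^Nn^{\eps N}$ strings are $\eps$-close to any one string. The probability is thus at most
\[
n^M\cdot2^Nn^{\eps N}\cdot n^{-N}=\bigl(2\,n^{\eps+M/N-1}\bigr)^N,
\]
which tends to $0$ because $M/N\to0$ uniformly in $k$.
\end{proof}

Next, we describe the query sets on which the equations are invisible. A seed $s$ \emph{masks} a set $Q$ of positions if every $z\in Q\cap D$ has a variable $u\in\Gamma_s(z)$ that belongs neither to $Q$ nor to $\Gamma_s(z')$ for any other $z'\in Q\cap D$. We call such a $u$ a \emph{private variable} of $z$.

\begin{claim}\label{clm:mask}
Let $Q$ be a fixed set of at most $q\le n/2$ positions. A uniform seed fails to mask $Q$ with probability at most $q/n$.
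\end{claim}
\begin{proof}
Fix $z=(x,y)\in Q\cap D$ and $j\in[t]$. The $j$'th variable of $\Gamma_s(z)$ is private unless, modulo~$p$,
\begin{align*}
x+s_jy&=v &&\text{for some }(j,v)\in Q\cap V,\text{ or}\\
x+s_jy&=x'+s_jy' &&\text{for some }(x',y')\in(Q\cap D)\setminus\{z\}.
\end{align*}
These are at most $q$ equations in $s_j$. Each has at most one solution modulo $p$, since $y\ne0$ in the first case and $(x',y')\ne(x,y)$ in the second. The integer $s_j$ falls in any given residue class with probability at most $1/p+1/n^2\le2n^{-1-\beta}$. So it solves one of the equations with probability at most $2qn^{-1-\beta}\le n^{-\beta}$.

Since $s_1,\dots,s_t$ are independent, $z$ has no private variable with probability at most $n^{-\beta t}\le1/n$. A union bound over $z$ finishes the proof.
\end{proof}

The pointers make the queries of a $k$-round algorithm behave almost like a fixed set.

\begin{claim}\label{clm:chase}
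Let $\cA$ be a deterministic $(k-1,q)$-round-adaptive algorithm with $q\le n/2$, and let $Q(w)$ be the set of positions that it queries on input $w$. Then $s(U)$ fails to mask $Q(U)$ with probability at most $2q/n$.
\end{claim}
\begin{proof}
Run $\cA$ on $U$. For $i\in[k]$, let $c_i$ be the cell of $T_i$ with index $a_{i-1}$, so that $c_i$ contains $a_i$. Let $E_i$ be the event that no position of $c_i$ is queried before round $i$. The event $E_1$ always holds.

Fix $i$. Condition on $T_1,\dots,T_{i-1}$, which determine the location of $c_i$, and then on all the other symbols outside $c_i$. The content $a_i$ is still uniform. Until $\cA$ queries $c_i$, all the answers that it receives are fixed. Hence the conditioning determines whether $E_i$ holds and, if it does, determines the queries of rounds $1,\dots,i$. In other words,
\begin{equation}\label{eq:indep}
\text{given $E_i$, the value $a_i$ is uniform and independent of the queries of rounds $1,\dots,i$.}
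\end{equation}

For $i<k$, the event $E_{i+1}$ fails exactly when those queries include the cell of $T_{i+1}$ with index $a_i$. Let $q_{i+1}$ be the total number of queries made to $T_{i+1}$. By \eqref{eq:indep}, $\Pr[E_i\wedge\neg E_{i+1}]\le\mathbb{E}[q_{i+1}]/n$. The tables are disjoint, so
\[
\Pr[\neg E_k]\le\sum_{i=1}^{k-1}\Pr[E_i\wedge\neg E_{i+1}]\le\frac1n\,\mathbb{E}\Bigl[\,\sum_{i=1}^{k-1}q_{i+1}\Bigr]\le\frac qn.
\]

Finally, $\cA$ has only $k$ rounds. So \eqref{eq:indep} for $i=k$ says that, given $E_k$, the seed $s(U)=a_k$ is uniform and independent of all of $Q(U)$. By Claim~\ref{clm:mask}, it then fails to mask $Q(U)$ with probability at most $q/n$. Adding the two bounds proves the claim.
\end{proof}

It remains to use the private variables as one-time pads.

\begin{lemma}\label{lem:indist}
Every $(k-1,q)$-round-adaptive algorithm $\cA$ with $q\le n/2$ satisfies
\[
\Pr[\cA\text{ rejects }U]\le\Pr[\cA\text{ rejects }Y]+2q/n.
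\]
\end{lemma}
\begin{proof}
By averaging over its coins, we may assume that $\cA$ is deterministic. Define the \emph{view} of $w$ as the partial assignment obtained by restricting $w$ to the union of $Q(w)$ and all the pointer tables. A view $\rho$ determines the seed $s$, the query set $Q$ and the verdict of $\cA$. Moreover, a string has view $\rho$ if and only if it agrees with $\rho$. Call $\rho$ \emph{good} if $s$ masks $Q$.

Let $\rho$ be a good view that assigns $m$ positions outside $D$ and $d$ positions in $D$. Then $U$ agrees with $\rho$ with probability $n^{-m-d}$, and we claim that so does $Y$. Choose one private variable for each $z\in Q\cap D$. These $d$ variables are distinct, and $\rho$ assigns none of them. The pointer and variable symbols of $Y$ are independent and uniform, so we may first draw all of them except the chosen variables. The result agrees with $\rho$ outside $D$ with probability $n^{-m}$. When it does, $s(Y)=s$, and by \eqref{eq:def} each $Y(z)$ with $z\in Q\cap D$ equals its own chosen variable plus a value that is already fixed. These $d$ symbols are therefore independent and uniform, and agree with $\rho$ with probability $n^{-d}$.

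Summing over the good views on which $\cA$ rejects, we get
\[
\Pr[\cA\text{ rejects }U\text{ and the view of }U\text{ is good}]\le\Pr[\cA\text{ rejects }Y].
\]
By Claim~\ref{clm:chase}, the view of $U$ is good except with probability at most $2q/n$.
\end{proof}

\section{Some Closing Remarks}\label{sec:remarks}

\subsection{On Tail Adaptivity}
Canonne and Gur also consider $(k,q)$-\emph{tail-adaptive} testers, which are round-adaptive testers that make a single query in each round after the first. They note that their theorem implies a hierarchy for such testers, and ours does too. For constant $\eps$, issuing the queries of Claim~\ref{clm:upper} one at a time gives a $(k+O(1),\,k+O(1))$-tail-adaptive tester for $\cP_k$, while the lower bound applies in particular to $(k-1,q)$-tail-adaptive testers.

\subsection{On What the Codes Provide}
The transference lemmas of~\cite{CG17} apply to an arbitrary function, and so give a general way to move decision tree bounds into property testing. Our argument builds one family of properties and does not replace those lemmas, nor does it concern the separate hierarchy for cycle freeness in~\cite{CG17}. It shows that the strong hierarchy theorem can be proved without this general machinery.

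\end{document}
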